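# Strict Embedding Principle: narrow critical points are strict saddles of slightly wider networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Embedding Principle of Zhang, Li, Zhang, Luo and Xu says that each critical point of a neural network (NN) reappears, with the same output function, in every wider NN. We prove that for almost every data set it reappears as a *strict saddle*, unless it already interpolates the data. This holds for every depth, width and sample size and every non-polynomial analytic activation. For an $L$-layer NN, $2L-3$ additional neurons suffice. Earlier strict-saddle theorems for embedded points assume that some part of the Hessian is nonzero, whereas we make no non-degeneracy assumption on the critical point. We also classify all critical embeddings and characterize exactly the "truly-bad" critical points, which no critical embedding turns into strict saddles. Non-interpolating truly-bad points exist, but only for a null set of data.

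## 1. Introduction

Widening a network often makes it easier to train. The Embedding Principle [1, 2] gives a way to study this: the loss landscapes of a narrow and a wide NN are linked by *critical embeddings*, which preserve the output function and criticality. The principle alone does not say whether an inherited critical point is still an obstacle. For that one wants a strict saddle, that is, a critical point whose Hessian has a negative eigenvalue, since first-order methods almost always avoid such points [14].

Zhang et al. [1] obtain a strict saddle by tripling every hidden layer, provided that the residual-weighted part $H^{(2)}_S$ of the Hessian is nonzero. They ask whether non-trivial truly-bad points exist, and whether their general compatible embeddings exhaust the critical embeddings.

The hypothesis $H^{(2)}_S\ne0$ cannot be dismissed as generic. Critical points depend on the data, and there may be far more parameters than samples. In fact, for squared loss and depth at least three, it fails at some critical point for every data set (Appendix A.6). Our main result removes the hypothesis.

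> **Strict Embedding Principle.** *For almost every data set, every non-interpolating critical point of an NN embeds as a strict saddle in any NN with two more neurons per hidden layer.*

The proof has two parts. First, we link the additional neurons into chains that leave the output unchanged but are visible to the Hessian. If no chain produces negative curvature, the residual satisfies a system of moment equations. Second, we show that solvability of these equations on an open set of data forces the activation to be a polynomial.

Our results are as follows.

(i) The Strict Embedding Principle holds with $2L-3$ additional neurons (Theorem 1). For $L\ge3$ at least $L-1$ are necessary, and $L-1$ suffice for bounded activations and large samples (Propositions 2 and 3).

(ii) The critical embeddings are exactly the block embeddings defined below (Theorem 2).

(iii) A critical point is truly-bad if and only if its Hessian is positive semidefinite and finitely many explicit moments vanish (Theorem 3).

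## 2. Related works

Embedding critical points by splitting a neuron goes back to Fukumizu and Amari [3] and was developed in [1, 2, 4, 5]. The curvature created by a split is governed by a matrix attached to the neuron, called the splitting matrix or inner Hessian [3, 5, 7]. Petzka and Sminchisescu [6] analyze a split inside a deep network. Wu et al. [8] observe that splitting with signed weights gives descent whenever this matrix is nonzero, and derive a convergence guarantee for two-layer NNs under additional conditions. Our Hessian formula extends these computations to all critical embeddings. The use of both signs comes from [1, 8].

The closest recent results are [9, 10, 11]. For two-layer NNs, Zhang, Zhang and Luo [9] find strict saddles when an inner Hessian is nonzero. Ding, Li and Sun [11] classify points of two-layer splitting plateaus. When the inner Hessian vanishes, they obtain a saddle, not necessarily strict, if the neuron is "locally effective". For deep NNs, [10] constructs lifted saddles that need not have a negative eigenvalue, and shows that the known embeddings miss some sample-independent lifts. These works leave open whether all the relevant second-order quantities can vanish together on typical data.

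Landscape results such as [12] assume a layer about as wide as the sample size, which we do not need. Suboptimal local minima can exist at any width [6, 13]. This is consistent with our theorem, which concerns their images in a wider NN.

## 3. Preliminary

### 3.1 Deep neural networks

Write $[k]=\{1,\dots,k\}$, $\varepsilon_j$ for a standard basis vector and $\circ$ for the entrywise product. An NN of depth $L\ge2$ has widths $m_0=d,m_1,\dots,m_L=d'$ and parameters $\theta=(W^{[l]},b^{[l]})_{l\in[L]}\in\mathbb R^M$. Put $f^{[0]}=x$ and
$$u^{[l]}=W^{[l]}f^{[l-1]}+b^{[l]},\qquad f^{[l]}=\sigma(u^{[l]}),\qquad g^{[l]}=\sigma'(u^{[l]}).$$
The output is $f_\theta=u^{[L]}$, and $\bar f^{[l]}=(f^{[l]},1)$. Hats denote quantities of a wider NN, whose hidden widths are $\hat m_l\ge m_l$.

### 3.2 Loss function

For data $S=(x_i,y_i)_{i\in[n]}$ let $R_S(\theta)=\mathbb E_S\,\ell(f_\theta(x),y)$, where $\mathbb E_S$ is the sample mean. The *residual* is $r=\nabla\ell(f_\theta(x),y)$, with the gradient taken in the first argument. We call $\theta$ *non-interpolating* if $r_i\ne0$ for some sample $i$. Set $e^{[L]}=r$ and, for $l<L$,
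$$z^{[l]}=(W^{[l+1]})^\top e^{[l+1]},\qquad e^{[l]}=g^{[l]}\circ z^{[l]},\qquad h^{[l]}=\sigma''(u^{[l]})\circ z^{[l]}.$$
Then $\theta$ is critical exactly when $\mathbb E_S[e^{[l]}(\bar f^{[l-1]})^\top]=0$ for all $l$.

### 3.3 Hessian

A direction $\Delta=(\Delta_l)_l$, with $\Delta_l=(\delta W^{[l]},\delta b^{[l]})$, changes the preactivations at the rate
$$\dot u^{[l]}=W^{[l]}(g^{[l-1]}\circ\dot u^{[l-1]})+\Delta_l\bar f^{[l-1]},\tag{1}$$
where the first term is absent for $l=1$. Differentiating again gives the Hessian form $H_S=H_S^{(1)}+H_S^{(2)}$. Here $H_S^{(1)}[\Delta]=\mathbb E_S[(\dot u^{[L]})^\top\nabla^2\ell\,\dot u^{[L]}]$, and $H_S^{(2)}=\mathbb E_S[r\cdot\nabla_\theta^2f_\theta]$ is given by
$$H^{(2)}_S[\Delta]=\mathbb E_S\sum_{l=1}^{L-1}\Big[\sum_k h^{[l]}_k(\dot u^{[l]}_k)^2+2(e^{[l+1]})^\top\delta W^{[l+1]}(g^{[l]}\circ\dot u^{[l]})\Big].\tag{2}$$

### 3.4 Assumptions and conventions

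Whenever Hessians appear, $\sigma$ and $\ell$ are $C^2$ and $\sigma$ is non-constant. Statements about almost every data set use Lebesgue measure on $(\mathbb R^d\times\mathcal Y)^n$ and the following assumption.

**Assumption A.** The activation $\sigma$ is real analytic on $\mathbb R$ and is not a polynomial. The loss $\ell$ is real analytic on $\mathbb R^{d'}\times\mathcal Y$, with $\mathcal Y\subset\mathbb R^{d'}$ open, and the matrix $\partial_y\nabla\ell$ is everywhere invertible.

This covers tanh, sigmoid, softplus, GELU, SiLU and sine. It covers squared loss, and logistic loss with labels in $(0,1)$.

**Definition 1** ([1]). A *critical embedding* is an injective affine map $\mathcal T:\theta\mapsto\hat\theta$ that, for all data and all differentiable $\ell$ and $\sigma$, preserves

- the output function;
- the span of $1$ and the features $f_k^{[l]}$ in each hidden layer;
- criticality.

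A critical point is *truly-bad* if neither it nor any of its images under critical embeddings is a strict saddle.

## 4. Strict Embedding Principle

Proofs omitted from the main text are in Appendix A.

### 4.1 Block embeddings and their Hessians

For each hidden layer choose a map $I_l:[\hat m_l]\to\{0\}\cup[m_l]$. Neuron $j$ is a *copy* of $k$ if $I_l(j)=k\neq0$, and is *null* if $I_l(j)=0$. Choose numbers $\beta_j$ that vanish on null neurons and sum to $1$ over the copies of each $k$. Define
$$(P_l)_{jk}=\mathbf 1[I_l(j)=k],\qquad (B_l)_{kj}=\beta_j\mathbf 1[I_l(j)=k],$$
so that $B_lP_l=\mathrm{Id}$. For $l=0,L$, both matrices are the identity.

**Definition 2.** An affine map $\theta\mapsto\hat\theta$ is a *block embedding* if, for some such choice, the following hold for all $\theta$ and $l\in[L]$.

**(B1)** $\hat W^{[l]}P_{l-1}=P_lW^{[l]}$ and $B_l\hat W^{[l]}=W^{[l]}B_{l-1}$.

**(B2)** Each copy of neuron $k$ in layer $l$ has bias $b^{[l]}_k$. For every activation, its total input from the null neurons of layer $l-1$ is zero.

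Condition (B1) is a matrix form of the forward and backward conditions of [1], without their entrywise ansatz. It is equivalent to
$$\hat W^{[l]}=P_lW^{[l]}B_{l-1}+N_l,\qquad N_lP_{l-1}=0,\qquad B_lN_l=0.$$

**Lemma 1.** *Every block embedding is a critical embedding.*

**Lemma 2.** *For a block embedding and any $\theta$, there is a surjective linear map $\hat\Delta\mapsto(\Delta,\Xi,\Gamma)$, where $\Xi_l:\mathbb R^{m_{l-1}+1}\to\ker B_l$ and $\Gamma_{l+1}:\ker B_l\to\mathbb R^{m_{l+1}}$ are arbitrary linear maps, such that*
$$\hat H_S[\hat\Delta]=H_S[\Delta]+Q(\Xi,\Gamma).$$
*Here*
$$Q=\mathbb E_S\sum_{l=1}^{L-1}\Big[\sum_{j:\,I_l(j)\ne0}\beta_jh^{[l]}_{I_l(j)}(\eta_j^{[l]})^2+2(e^{[l+1]})^\top\Gamma_{l+1}(\hat g^{[l]}\circ\eta^{[l]})\Big],\tag{3}$$
*with $\eta^{[1]}=\Xi_1\bar f^{[0]}$ and $\eta^{[l]}=N_l(\hat g^{[l-1]}\circ\eta^{[l-1]})+\Xi_l\bar f^{[l-1]}$.*

The blocks $N_l$ do not affect the output, but they do enter $Q$. We use them to test the residual against products of slopes along paths.

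### 4.2 Path moments

**Definition 3.** A *path monomial of level $l$* is a function
$$\psi=\bar f^{[a-1]}_t\prod_{j=a}^{l-1}g^{[j]}_{k_j},\qquad 1\le a\le l,\quad k_j\in\{0\}\cup[m_j],$$
where $g_0^{[j]}:=1$. It is *pure* if no $k_j$ is $0$. Let $\Psi_l$ be the span of the path monomials of level $l$.

We have $\Psi_l\subset\Psi_{l+1}$. Consider the following conditions on $\theta$.

**(F1)** $\mathbb E_S[e^{[l]}\psi]=0$ for all $l\in[L]$ and $\psi\in\Psi_l$.

**(F2)** $\mathbb E_S[h^{[l]}\psi_1\psi_2]=0$ for all $l\in[L-1]$ and $\psi_1,\psi_2\in\Psi_l$.

**(D)** $H_S^{(2)}=0$, and $\mathbb E_S[r\psi]=0$ for all $\psi\in\Psi_2$.

By (1), the entries of $\dot u^{[l]}$ and $g^{[l]}\circ\dot u^{[l]}$ are combinations of pure monomials of levels $l$ and $l+1$, respectively. Hence (2) gives
$$\text{(F1), together with (F2) for pure monomials, implies (D).}\tag{4}$$

**Lemma 3.** *Let $\theta$ be critical. The block embeddings below depend only on the widths and on $\sigma$.*

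*(i) Suppose $\hat m_l\ge m_l+2$ for $l\in[L-2]$ and $\hat m_{L-1}\ge m_{L-1}+1$. There is a finite list of block embeddings such that, if (F1) fails or (F2) fails for two pure monomials, one of them sends $\theta$ to a strict saddle.*

*(ii) If $\hat m_l\ge m_l+3$ in all hidden layers, the same holds without the word "pure".*

*(iii) If $\hat m_l\ge3m_l+2$ in all hidden layers, a single block embedding sends $\theta$ to a strict saddle whenever (D) fails.*

### 4.3 The main theorem

The next proposition is the main step. It assumes no relation between the sample size and the size of the NN.

**Proposition 1.** *Under Assumption A, for every $n$ and almost every $S$, no NN has a non-interpolating critical point satisfying (D).*

**Theorem 1 (Strict Embedding Principle).** *Under Assumption A, for every $n\geq1$ and almost every $S$, the following hold for all depths and widths.*

*(i) Suppose $\hat m_l\ge m_l+2$ for $l\in[L-2]$ and $\hat m_{L-1}\ge m_{L-1}+1$. Then every non-interpolating critical point of the narrow NN is mapped to a strict saddle of the wide NN by a critical embedding. The embedding belongs to a finite list that is independent of $S$ and $\ell$.*

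*(ii) If $\hat m_l\ge3m_l+2$ in all hidden layers, one critical embedding, independent of $S$ and $\ell$, does this for all such points simultaneously.*

*Proof.* By Proposition 1, (D) fails at every non-interpolating critical point. Apply Lemma 1, together with (4) and Lemma 3(i) for the first claim, and with Lemma 3(iii) for the second. ∎

For two-layer NNs, one additional neuron therefore suffices. At any depth, one per layer suffices for bounded activations and large samples.

**Proposition 2.** *Suppose Assumption A holds, $\sigma$ is bounded, $n\ge2M+2$, and $\hat m_l\ge m_l+1$ in all hidden layers. Then there is a critical embedding that, for almost every $S$, sends all critical points to strict saddles.*

## 5. Classification of critical embeddings

To prove that a point is truly-bad, or that some amount of widening is necessary, we need to control every critical embedding.

**Theorem 2.** *A map is a critical embedding if and only if it is a block embedding.*

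**Remark.** Without null neurons, (B2) says only that $\hat b^{[l]}=P_lb^{[l]}$. Then $N_l$ may be any map $\ker B_{l-1}\to\ker B_l$ depending affinely on $\theta$. In a general compatible embedding without null neurons, each wide weight is a fixed multiple of one narrow weight. A nonzero constant $N_l$ therefore gives a critical embedding outside that class.

With $K_l=\hat m_l-m_l$, the numbers $\beta_j$ and the values $N_l(\theta)$ have $\sum_lK_l+\sum_lK_lK_{l-1}$ degrees of freedom in this case. This agrees with the heuristic count in [1].

## 6. Analysis of critical points by block embeddings

### 6.1 Truly-bad critical points

**Theorem 3.** *For arbitrary data, a critical point is truly-bad if and only if $H_S\succeq0$ and (F1) and (F2) hold. Every other critical point has a strict-saddle image in the NN with three more neurons per hidden layer.*

*Proof.* If one of the three conditions fails, Lemma 2 or Lemma 3(ii) gives the strict saddle. Suppose all three hold. By Theorem 2, Lemma 2 applies to any critical embedding. Each $\hat g^{[l]}_j$ is a constant or some $g_k^{[l]}$. By induction, the entries of $\eta^{[l]}$ lie in $\Psi_l$ and those of $\hat g^{[l]}\circ\eta^{[l]}$ lie in $\Psi_{l+1}$. Thus $Q=0$ and $\hat H_S\succeq0$. ∎

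**Corollary 1.** *Suppose Assumption A holds and $\ell$ is convex in its first argument. For almost every $S$, the truly-bad points are exactly the interpolating ones.*

*Proof.* An interpolating point and all its images are global minima. Theorem 1 covers the other critical points. ∎

### 6.2 Sharpness

None of the three restrictions in Theorem 1, on the data, the activation and the widths, can simply be dropped.

**Proposition 3.** *Let $\ell(p,y)=\frac12|p-y|^2$.*

*(i) Let $n$ exceed a constant depending only on the widths. For every $\theta$ and all inputs, there are labels for which $\theta$ is a truly-bad critical point with positive loss. It is a strict local minimum if the derivatives $\partial f_\theta/\partial\theta_a$ are linearly independent on the inputs.*

*(ii) If $\sigma$ is a polynomial and $n$ is large, some NN has a non-interpolating truly-bad point for almost every $S$.*

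*(iii) Suppose $L\ge3$, the labels are not all equal, and $\hat m_l=m_l$ for some hidden layer. Then some non-interpolating critical point is not sent to a strict saddle by any critical embedding into the wide NN.*

The independence in (i) holds, for example, for a single tanh neuron with nonzero weights and sufficiently many generic inputs.

## 7. Conclusion and discussion

For data drawn from a density, every non-interpolating critical point acquires negative curvature after a widening whose size depends only on the depth. The theorem provides a strict saddle among the images of the point. Other images may remain local minima [3, 6, 11], and we give no lower bound on the size of the negative eigenvalue.

The proof varies both inputs and labels and uses analyticity, so it does not cover discrete labels or ReLU. For $L\ge3$, it remains open whether one neuron per hidden layer suffices without the extra hypotheses of Proposition 2.

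## Appendix A. Theoretical details

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* By (B1), (B2) and induction, each copy of $k$ has preactivation $u_k^{[l]}$, and each null neuron has a preactivation independent of $x$. Thus
$$\hat f^{[l]}=P_lf^{[l]}+\nu^{[l]},\tag{5}$$
with $\nu^{[l]}$ constant in $x$ and supported on the null neurons. So the output and the feature spans are preserved. The map is injective because $W^{[l]}=B_l\hat W^{[l]}P_{l-1}$ and the biases are copied.

For all vectors $a$ of the appropriate size,
$$\hat g\circ(Pa)=P(g\circ a),\qquad B(\hat g\circ a)=g\circ(Ba).\tag{6}$$
Backpropagation and (B1) now give $\hat z=B^\top z$, $\hat e=B^\top e$ and $\hat h=B^\top h$ in each layer. By (5), every wide partial derivative of $R_S$ is then a linear combination of narrow ones. ∎

*Proof of Lemma 2.* By (5), $\delta\hat W^{[l]}\hat f^{[l-1]}+\delta\hat b^{[l]}=Y_l\bar f^{[l-1]}$, where
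$$Y_l=\big(\delta\hat W^{[l]}P_{l-1},\ \delta\hat W^{[l]}\nu^{[l-1]}+\delta\hat b^{[l]}\big).$$
Set
$$\Delta_l=B_lY_l,\qquad \Xi_l=(\mathrm{Id}-P_lB_l)Y_l,\qquad \Gamma_l=B_l\,\delta\hat W^{[l]}|_{\ker B_{l-1}}.$$
This map is onto, because $\mathbb R^{\hat m_{l-1}}=\operatorname{im}P_{l-1}\oplus\ker B_{l-1}$ and the biases are free.

By (1) and (6), the wide preactivations change at the rate $P_l\dot u^{[l]}+\eta^{[l]}$, with $B_l\eta^{[l]}=0$ and $\eta^{[L]}=0$. In particular, $H^{(1)}_S$ is unchanged. Now substitute into (2) for the wide NN. Its two kinds of terms are evaluated by
$$\sum_{I_l(j)=k}\beta_j(\dot u_k+\eta_j)^2=\dot u_k^2+\sum_{I_l(j)=k}\beta_j\eta_j^2$$
and
$$\hat e^\top\delta\hat W\big(\hat g\circ(P\dot u+\eta)\big)=e^\top\delta W(g\circ\dot u)+e^\top\Gamma(\hat g\circ\eta).$$
This gives (3). ∎

### A.2 Proof of Lemma 3

**Construction.** Fix $c$ with $\sigma'(c)\ne0$. In each hidden layer keep the original neurons. Designate some additional neurons as *probes*, each either a copy or null, and let the remaining additional neurons be null. The *type* of a probe $j$ is $I_l(j)$. All null neurons get bias $c$. We choose $\beta_j$ for the probes, and the original neurons take the complementary weights.

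The *base* of a probe of type $k\ne0$ is the original neuron $k$. The base of a null probe is a null neuron that is not a probe. For a probe $j$ put
$$v_j=(\mathrm{Id}-PB)\varepsilon_j,\qquad v_j^*=(\varepsilon_j-\varepsilon_{\mathrm{base}(j)})^\top.$$
Within one layer,
$$Bv_j=0,\quad v_j^*P=0,\quad v_j^*v_{j'}=\delta_{jj'},\quad \hat g\circ v_j=\hat g_jv_j,\quad \sum_i\beta_i(v_j)_i^2=\beta_j(1-\beta_j).$$
Define $N_l=\sum A_{jj'}v_jv_{j'}^*$, where $j$ and $j'$ run over the probes of layers $l$ and $l-1$. The *links* $A_{jj'}$ are affine in $\theta$. A null probe with no outgoing link needs no base.

Condition (B1) is immediate. For any activation, induction shows that every null neuron outputs $\sigma(c)$, so that $v_j^*\nu=0$ and $\hat W\nu=0$. Thus (B2) holds too.

If $\Xi_l\bar f^{[l-1]}=\sum_j\xi_jv_j$, then
$$\eta^{[l]}=\sum_j\phi_jv_j,\qquad \phi_j=\xi_j+\sum_{j'}A_{jj'}\hat g_{j'}\phi_{j'}.\tag{7}$$

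Given a monomial $\psi$ as in Definition 3 with $a<l$, its *chain* has one probe of type $k_j$ in each layer $j=a,\dots,l-1$. These probes have $\beta=0$, and consecutive ones have link $1$. Feed $\xi=\bar f_t^{[a-1]}$ into the first probe. At the last probe, $\hat g\phi$ equals $\psi$ times a power of $\sigma'(c)$, which we remove by rescaling $\xi$.

**Parts (i) and (ii).** Suppose $\mathbb E_S[e_k^{[l]}\psi]\ne0$ for a monomial $\psi$. Criticality forces $a<l$. Use the chain of $\psi$, let $\Gamma_l$ send its last vector $v_j$ to $\tau\varepsilon_k$, and set the other $\Gamma$'s to zero. Then
$$Q=2\tau\,\mathbb E_S[e_k^{[l]}\psi],$$
which is negative for a suitable $\tau$. Each layer uses at most one probe and one additional base, and the last hidden layer needs no additional base.

Suppose instead $\mathbb E_S[h_k^{[l]}\psi_1\psi_2]\ne0$ for monomials $\psi_1,\psi_2$. By polarization, $\mathbb E_S[h_k^{[l]}\psi^2]\ne0$ for some $\psi=\lambda_1\psi_1+\lambda_2\psi_2$. Link two disjoint chains, for $\psi_1$ and $\psi_2$, into one probe of type $k$ in layer $l$, with weight $\beta$. A monomial with $a=l$ is fed in directly through $\xi$. We can thus arrange $\phi=\psi$ at this probe. With $\Gamma=0$,
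$$Q=\beta(1-\beta)\,\mathbb E_S[h_k^{[l]}\psi^2],$$
which is negative for $\beta=\frac12$ or for $\beta=2$. Layer $l$ uses one additional neuron. Each earlier layer uses at most two if the monomials are pure. Otherwise it uses at most three, since null probes can share a base.

Only finitely many embeddings occur. Lemma 2 with $\Delta=0$ gives the strict saddle.

**Part (iii).** This is a variant of the three-fold splitting of [1], with a null chain added. In each hidden layer use one null probe with its base and, for each $k$, two probes $k^+,k^-$ of type $k$ with weights $\frac12$ and $2$. Link $s^\pm$ to $k^\pm$ in the next layer by $W^{[l]}_{ks}$, and link consecutive null probes by $1$. If $L\ge3$, also link every $s^+$ of layer 1 to the null probe of layer 2 by $1$.

Suppose $H_S^{(2)}[\Delta]\ne0$. Fix a sign and let $\beta$ be the corresponding weight. Take
$$\xi_{k^\pm}=(\Delta_l\bar f^{[l-1]})_k,\qquad \Gamma_{l+1}v_{s^\pm}=\beta(1-\beta)\,\delta W^{[l+1]}\varepsilon_s,$$
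and let $\xi$ and $\Gamma$ vanish on the other probes. By (1) and (7), $\phi_{k^\pm}=\dot u_k$. Hence $Q=\beta(1-\beta)H_S^{(2)}[\Delta]$, which is negative for one of the two signs.

Suppose instead $\mathbb E_S[r\psi]\ne0$ for a monomial $\psi$ of level 2. If $L\ge3$, we can make $\phi=\psi$ at the null probe of layer 2, and the null chain carries a nonzero multiple of it to layer $L-1$. If $L=2$, criticality forces $a=1$, and we can make $\hat g\phi=\psi$ at a probe of layer 1. In both cases, scaling the value of $\Gamma_L$ on the final probe makes $Q$ a non-constant affine function. So $Q$ takes negative values. ∎

### A.3 Proof of Proposition 1

We use the fact that the zero set of a real analytic map on an open subset of Euclidean space is a countable union of analytic submanifolds [15].

**Lemma 4.** *Let $Z$ be such a zero set in an open subset of $\mathbb R^a\times\mathbb R^b$. If its projection to $\mathbb R^a$ is not a null set, then $Z$ contains the graph of an analytic map defined on a nonempty open subset of $\mathbb R^a$.*

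*Proof.* By Sard's theorem, the projection is a submersion at some point of one of the countably many submanifolds. Take a local section there. ∎

There are countably many architectures, so we may fix one. Suppose the proposition fails for it. By Lemma 4, there is a connected open set $\Omega$ of data $\omega=(X,y)$ carrying an analytic family $\theta(\omega)$ of non-interpolating critical points that satisfy (D). Choose $n$ minimal such that a family of this kind exists. We shrink $\Omega$ freely, always to a product of a ball of inputs $X$ and a ball of labels $y$.

For $G:\mathbb R^d\to\mathbb R^{d'}$, let $G|_X$ be the $n\times d'$ matrix with rows $G(x_i)$. Write $f=f_{\theta(\omega)}$ and $p=f|_X$, and regard $r$ as an $n\times d'$ matrix. Inner products of matrices are Frobenius products.

Let $\mathcal V_\omega$ be the span of the functions $\partial f_\theta/\partial\theta_a$ at $\theta(\omega)$. Affine changes of the output or input can be absorbed into the last or first layer. Therefore
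$$Af,\qquad \frac{\partial f}{\partial x^j},\qquad x^j\frac{\partial f}{\partial x^j}\qquad\text{all lie in }\mathcal V_\omega,\tag{8}$$
for every $d'\times d'$ matrix $A$ and every input coordinate $x^j$.

**Step 1: there are at least $d+2$ samples.** If some $r_i$ vanished identically on $\Omega$, we could freeze and delete sample $i$, contradicting minimality. By analyticity we may therefore assume that every $r_i$ is nowhere zero. We may also assume that any $d+1$ or fewer inputs are affinely independent. Since $\Psi_2$ contains the affine functions, (D) gives $\sum_ir_i\,(x_i^\top,1)=0$. Hence $n\ge d+2$.

**Step 2: stable functions.** Call a fixed function $G$ *stable at $\omega_0$* if $\omega\mapsto\langle r(\omega),G|_X\rangle$ has zero differential at $\omega_0$. The stable functions form a linear space.

Suppose a family $G_\theta$ and all its first derivatives in $\theta$, evaluated at $\theta(\omega)$ and restricted to $X$, are orthogonal to $r(\omega)$ throughout $\Omega$. Differentiating $\langle r,G_{\theta(\omega)}|_X\rangle=0$ shows that $G_{\theta(\omega)}$ is stable at $\omega$. By criticality and (D), the following are therefore stable at $\omega$:
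$$\text{all elements of }\mathcal V_\omega,\qquad x^j\varepsilon_k,\qquad \sigma(u_s^{[1]})\varepsilon_k.\tag{9}$$
For the last family we used that $\sigma(u^{[1]}_s)$ and its parameter derivatives lie in $\Psi_2$.

**Step 3: varying the labels.** Put $V=\{G|_X:G\in\mathcal V_\omega\}$, and shrink $\Omega$ so that $\dim V$ is constant. Fix $X$.

The map $y\mapsto(p,r)$ is an immersion, because
$$dr_i=\nabla^2\ell\,dp_i+\partial_y\nabla\ell\,dy_i$$
and $\partial_y\nabla\ell$ is invertible. We have $dp\in V$ by the chain rule and $dr\in V^\perp$ by stability. Since $\dim(V\times V^\perp)=nd'$, the differential is an isomorphism onto $V\times V^\perp$.

By the constant rank theorem, $p$ and $r$ locally trace out manifolds with tangent spaces $V$ and $V^\perp$. The map $(p,r)$ is a local diffeomorphism onto their product. So $V$ is locally a function of $p$ alone and also of $r$ alone, and is therefore constant in $y$. Moreover, $p\in V$ by (8) and $r\in V^\perp$ by criticality. We conclude:
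$$V\text{ depends only on }X,\text{ and }(p,r)\text{ fills an open subset of }V\times V^\perp\text{ as }y\text{ varies.}\tag{10}$$
In particular, $G|_X\in V$ for every stable $G$.

The matrices $p$ span $V$. By (8), $V$ is therefore closed under right multiplication by all $d'\times d'$ matrices. Hence $V$ consists of all matrices whose columns lie in some subspace $U=U(X)\subset\mathbb R^n$.

Let $\Pi=\Pi(X)$ be the orthogonal projector onto $U^\perp$. It is analytic in $X$. Since $\Pi r=r$ and $r_i\ne0$, we have $\Pi_{ii}=|\Pi\varepsilon_i|^2>0$.

We will use the following consequence of (10), for any $n\times n$ matrix $C$ that depends only on $X$:
$$r_k\cdot(Cp)_k=0\text{ on }\Omega\text{ for all }k\quad\Longrightarrow\quad CU=0.\tag{11}$$
Indeed, the expression is bilinear in $(p,r)$, so it vanishes on all of $V\times V^\perp$. Taking $p=v\varepsilon_1^\top$ and $r=\Pi\varepsilon_k\varepsilon_1^\top$, with $v\in U$, gives $\Pi_{kk}(Cv)_k=0$.

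Finally, $W^{[1]}$ is not identically zero. Otherwise every $f$ would be constant and $U$ would consist of constant vectors, whereas $U$ contains every $x^j|_X$ by (9). After shrinking $\Omega$ and relabelling the input coordinates, $w:=W^{[1]}_{s1}$ is nowhere zero for some $s$.

**Step 4: varying the inputs.** Let $t_i$ be the first coordinate of $x_i$, and put $\partial_i=\partial/\partial t_i$ and $E_i=\varepsilon_i\varepsilon_i^\top$. A prime on a function of $x$ now denotes $\partial/\partial x^1$.

Let $\dot f_i=\nabla_\theta f\cdot\partial_i\theta\in\mathcal V_\omega$. Then $\partial_ip=\dot f_i|_X+E_if'|_X$, and differentiating $\Pi p=0$ gives
$$(\partial_i\Pi)p=-\Pi E_if'|_X.$$
Define $D=D(X)$ to be the matrix whose $i$-th row is $-\varepsilon_i^\top(\partial_i\Pi)/\Pi_{ii}$. Taking the $i$-th row of the last identity, and then using that the matrices $p$ span $V$, we obtain
$$Dp=f'|_X,\qquad (\partial_i\Pi)v=-\Pi E_iDv\quad(v\in U).\tag{12}$$

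Let $G$ be stable. Then $\langle\partial_ir,G|_X\rangle+r_i\cdot G'(x_i)=0$. On the other hand, $r=\Pi r$ and $\Pi G|_X=0$ give
$$\langle\partial_ir,G|_X\rangle=\langle r,(\partial_i\Pi)G|_X\rangle=-r_i\cdot(DG|_X)_i.$$
Therefore
$$r_i\cdot(DG|_X)_i=r_i\cdot G'(x_i)\qquad\text{for all stable }G\text{ and all }i.\tag{13}$$

**Step 5: $D$ is nilpotent on $U$.** Let $T=\operatorname{diag}(t_1,\dots,t_n)$. By (8) and (12), both $D$ and $TD$ preserve $U$. Applying (13) to $f'$ and to $x^1f'$ gives
$$r_i\cdot(D^2p)_i=r_i\cdot f''(x_i),\qquad r_i\cdot(DTDp)_i=r_i\cdot\big(f'(x_i)+t_if''(x_i)\big).$$
By (11), $D(TD)-(TD)D=D$ on $U$. The classical trace argument now applies. On $U$,
$$\operatorname{tr}D^k=\operatorname{tr}\big([D,TD]\,D^{k-1}\big)=0\qquad\text{for all }k\ge1,$$
so $D^nU=0$.

**Step 6: $D$ commutes with moving the inputs.** For an analytic function $v$ on $\Omega$ with values in $\mathbb R^n$ or $\mathbb R^{n\times d'}$, put $\nabla_iv=\partial_iv-E_iDv$. Then
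$$\nabla_i(Dv)-D\nabla_iv=C_iv,\qquad C_i=\partial_iD-E_iD^2+DE_iD,$$
and $C_i$ depends only on $X$. By (12),
$$\nabla_ip=\dot f_i|_X,\qquad \partial_i(Dp)=\dot f_i'|_X+E_if''|_X.$$
Hence
$$C_ip=\big(\dot f_i'|_X-D\dot f_i|_X\big)+E_i\big(f''|_X-Df'|_X\big).$$
Both $\dot f_i$ and $f'$ are stable, so (13) gives $r_k\cdot(C_ip)_k=0$ for all $k$. By (11), $C_iU=0$. Thus $\nabla_i$ commutes with $D$ on functions taking values in $U$.

**Step 7: the activation is a polynomial.** Let $u=u^{[1]}_s$ and $v=(\sigma(u(x_i)))_{i\in[n]}$. By (9), $v\in U$. Apply (13) to $\sigma(u)\varepsilon_k$ for every $k$. Since $r_i\ne0$, we get
$$(Dv)_i=w\,\sigma'(u(x_i)).\tag{14}$$

Now vary only $t=(t_1,\dots,t_n)$. The affine function $u$ has $d+1$ coefficients, and $n\ge d+2$. Near a point where the map from $t$ to these coefficients has maximal rank, there is therefore a curve $t(\tau)$ along which the coefficients are constant and some $dt_k/d\tau$ is nonzero.

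Along this curve put $\nabla=\sum_i\frac{dt_i}{d\tau}\nabla_i$. By (14), $\nabla v=0$. Step 6 then gives $\nabla(D^jv)=0$ for every $j$. The $k$-th entry of this identity is
$$\frac{d}{d\tau}(D^jv)_k=\frac{dt_k}{d\tau}\,(D^{j+1}v)_k.$$
Since $u(x_k)=wt_k+\text{const}$ on the curve, induction yields
$$(D^jv)_k=w^j\sigma^{(j)}(u(x_k)).$$
By Step 5, $\sigma^{(n)}$ vanishes on an interval. So $\sigma$ is a polynomial, contrary to Assumption A. ∎

### A.4 Proof of Proposition 2

Add one null neuron to each hidden layer and join consecutive ones with weight $1$. Choose their biases so that, for the given $\sigma$, each has preactivation $c$ with $\sigma'(c)\neq0$. All other new weights are zero. This is a block embedding. As in A.2, it sends a critical point to a strict saddle unless $\mathbb E_S[rx^\top]=0$.

Suppose critical points with $\mathbb E_S[rx^\top]=0$ exist for a non-null set of data. Select an analytic family by Lemma 4, fix $X$, and put $G=x^1\varepsilon_1$.

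As in Step 3, $y\mapsto(p,r)$ is an immersion. Criticality gives $\langle r,dp\rangle=0$, so its local image is Lagrangian for the form $dr\wedge dp$. The identity $\langle dr,G|_X\rangle=0$ says that the constant vector $(G|_X,0)$ is symplectically orthogonal to this manifold, and hence tangent to it. Following this vector field gives $\theta_1,\theta_2$ and $\tau\ne0$ such that
$$f_{\theta_1}-f_{\theta_2}-\tau G\quad\text{vanishes at every }x_i.$$

We finish with a dimension count of the kind used by Sontag [16]. Such triples exist for an open set of $X$, so Lemma 4 selects $(\theta_1,\theta_2,\tau)$ analytically in $X$. Some level set of the selection contains a manifold of dimension at least $nd-2M-1$. On that level set, every $x_i$ lies in the zero set of one fixed analytic function. This function is nonzero, because the network outputs are bounded and $G$ is not. The dimension is therefore at most $n(d-1)$. So $n\le2M+1$, a contradiction. ∎

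### A.5 Proof of Theorem 2

Lemma 1 gives one direction. For the other, we use the freedom to choose the activation.

Call $\theta$ *regular up to layer $l$* if each of $W^{[1]},\dots,W^{[l]}$ has nonzero, pairwise distinct rows. Call it *regular* if this holds for $l=L-1$. Introduce independent variables
$$\zeta=(F^{[0]},F^{[1]},G^{[1]},\dots,F^{[l]},G^{[l]})$$
standing for the input, the features and the slopes.

**Lemma 5.** *Let $\theta$ be regular up to layer $l$, let $C\subset\mathbb R$ be finite, and let $\sigma_0$ be differentiable. For generic $\zeta_1,\dots,\zeta_n$, there is a polynomial activation that agrees with $\sigma_0$ to first order on $C$ and realizes each $\zeta_i$ at the input $F^{[0]}(\zeta_i)$.*

*Consequently, let $\varphi_0,\dots,\varphi_N$ be polynomial maps of $\zeta$. If $\varphi_0\in\operatorname{span}(\varphi_1,\dots,\varphi_N)$ as functions of $x$ for all these activations, then the same holds as polynomials in $\zeta$.*

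*Proof.* The preactivations are pairwise distinct, non-constant affine forms in $\zeta$. At generic $\zeta_1,\dots,\zeta_n$, their values are all distinct and avoid $C$. Hermite interpolation gives the activation. For large $n$, evaluation at generic $\zeta_1,\dots,\zeta_n$ is injective on the span of $\varphi_0,\dots,\varphi_N$, which gives the second claim. ∎

Let $\mathcal T$ be a critical embedding.

**Forward conditions.** By induction on $l$, we construct $I_l$ and prove (B2), the first identity in (B1), and (5).

Fix a regular $\theta$ and an activation $\sigma_0$. Let $C$ contain the preactivations of the null neurons in earlier layers. Their outputs are the same for every activation agreeing with $\sigma_0$ on $C$. A wide neuron $j$ in hidden layer $l$ then has preactivation $\alpha\cdot F^{[l-1]}+\gamma$, where
$$\alpha=\text{row }j\text{ of }\hat W^{[l]}P_{l-1},\qquad \gamma=\hat b_j^{[l]}+(\hat W^{[l]}\nu^{[l-1]})_j.$$

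Suppose this form were non-constant and different from all narrow preactivations. In the interpolation of Lemma 5, we could then also prescribe the outputs of neuron $j$ freely. For $n>m_l+1$, we could place them outside the span of $1$ and the narrow features. This contradicts Definition 1. So either $\alpha=0$, or $(\alpha,\gamma)$ consists of the weights and bias of a narrow neuron $k$.

Regular parameters are dense, and $\alpha$ is affine in $\theta$. Hence one of the following holds identically in $\theta$:

- $\alpha=0$, in which case we set $I_l(j)=0$;
- $\alpha$ is row $k$ of $W^{[l]}$, in which case we set $I_l(j)=k$.

In the second case $\gamma=b_k^{[l]}$ for all regular $\theta$ and all $\sigma_0$, and by continuity for all $\theta$. Taking $\sigma_0=0$ gives $\hat b_j^{[l]}=b_k^{[l]}$, and (B2) and (5) follow. Every $k$ has a copy, by Lemma 5 and the equality of the feature spans.

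For $l=L$, output preservation and Lemma 5 identify $(\alpha,\gamma)$ directly, and the same conclusions hold.

**Backward conditions.** For every $\theta$ and $\sigma$, each parameter derivative of the wide output lies in the span of the narrow ones. Otherwise, on some finite set of inputs, there would be a matrix $r$ orthogonal to all the narrow derivatives but not to that wide derivative. Squared loss with labels $y_i=f_\theta(x_i)-r_i$ would then violate preservation of criticality.

Let $J^{[l]}=\partial f_\theta/\partial u^{[l]}$. Then $J^{[L]}=\mathrm{Id}$ and
$$J^{[l]}=J^{[l+1]}W^{[l+1]}\operatorname{diag}(G^{[l]}).$$
The narrow derivatives are the polynomial maps
$$J^{[a]}\varepsilon_k\,\bar F^{[a-1]}_t.\tag{15}$$
Each is homogeneous of degree $L-a$ in the variables $G$.

We construct $B_l$ by downward induction, maintaining $\hat J^{[l]}=J^{[l]}B_l$ and $B_lP_l=\mathrm{Id}$. Write $W=W^{[l+1]}$, and let $q=q(\theta)$ be column $j$ of $B_{l+1}\hat W^{[l+1]}$. It is affine in $\theta$, and column $j$ of $\hat J^{[l]}$ is $J^{[l+1]}q\,\hat g_j^{[l]}$.

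Take $\theta$ regular, with no zero entry in $W^{[l+2]},\dots,W^{[L]}$. The columns of $J^{[l+1]}$ are then linearly independent polynomial maps. This is clear if $l+1=L$. Otherwise, column $k$ is $G_k^{[l+1]}$ times a nonzero polynomial map of later variables. Apply Lemma 5 with $\sigma_0(t)=t$ and with $C$ containing all null preactivations.

*Case 1: $j$ is null.* Then $\hat g_j^{[l]}=1$, so $J^{[l+1]}q\,F_1^{[l-1]}$ lies in the span of (15). It has degree $L-l-1$ in $G$, and no map (15) of that degree involves $F^{[l-1]}$. Hence $q=0$.

*Case 2: $j$ is a copy of $s$.* Then $J^{[l+1]}q\,G_s^{[l]}$ lies in the span of (15). Keep the terms of degree $L-l$ in $G$, set $F=0$, and compare coefficients of $G_s^{[l]}$. This gives
$$q=\lambda(\theta)\,W\varepsilon_s$$
for a scalar $\lambda(\theta)$.

We claim that $W_{1s}$ divides the affine polynomial $q_1$.

- If $m_{l+1}\ge2$, this follows from the polynomial identity $q_1W_{2s}=q_2W_{1s}$.
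- If $m_{l+1}=1$ and $m_l\ge2$, generic points of the hyperplane $W_{1s}=0$ satisfy the hypotheses above. So $q$ vanishes on that hyperplane.
- If $m_{l+1}=m_l=1$, then on that hyperplane all preactivations above layer $l$ are constant. Add them to $C$ and use Lemma 5 only up to layer $l$. No narrow derivative now involves $G$, and $J^{[l+1]}$ is a nonzero constant at generic points. So again $q=0$ on the hyperplane.

Since $q_1$ is affine, the claim shows that $\lambda$ is a constant $\beta_j$. By density, the two cases give
$$B_{l+1}\hat W^{[l+1]}=WB_l\qquad\text{for all }\theta.$$
Multiplying by $P_l$ gives $W=WB_lP_l$ for all $W$, so $B_lP_l=\mathrm{Id}$. Finally, (6) gives $\hat J^{[l]}=J^{[l]}B_l$. This completes the induction. ∎

### A.6 Proof of Proposition 3

(i) Fix $\theta$ and the inputs. Conditions (F1) and (F2) are homogeneous linear equations in $(r_i)_i$, and their number is bounded in terms of the widths. For large $n$ they have a nonzero solution. Put $y_i=f_\theta(x_i)-r_i$.

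Then $\theta$ is critical by (F1), and $H_S=H_S^{(1)}\succeq0$ by (4). Theorem 3 shows that $\theta$ is truly-bad. Under the independence hypothesis, $H_S^{(1)}$ is positive definite.

(ii) The functions represented by depth-$L$ NNs of arbitrary widths form a linear space $\mathcal P$. It consists of polynomial maps of bounded degree, so it is finite-dimensional. Placing networks for a basis side by side gives one NN that represents all of $\mathcal P$.

The least-squares fit in $\mathcal P$ is a global minimum for this NN and for every wider NN. It has positive loss for almost every $S$ once $nd'>\dim\mathcal P$.

(iii) Set all weights to zero and $b^{[L]}=\mathbb E_Sy$. All hidden features and slopes are constant, $e^{[l]}=h^{[l]}=0$ for $l<L$, and $\mathbb E_Sr=0$. So $\theta$ is critical and non-interpolating. Since $L\ge3$, $\dot u^{[L-1]}$ is constant in $x$. By (2), $H_S^{(2)}=0$, and hence $H_S\succeq0$.

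By Theorem 2 and (3), every critical embedding has
$$Q=2\,\mathbb E_S\big[r^\top\Gamma_L(\hat g^{[L-1]}\circ\eta^{[L-1]})\big].$$
If $\hat m_l=m_l$, then $\ker B_l=0$ and $\eta^{[l]}=0$. Every later $\eta$ is then constant in $x$. Thus $Q=0$ and $\hat H_S\succeq0$. ∎
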